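# Maximizing and Satisficing in Bandits with an Unreliable Similarity Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity graph can make pure exploration feasible when there are too many arms to play each one. The guarantee of Thaker, Malu, Rao and Dasarathy for this problem requires rewards that are smooth on the whole graph, with a known smoothness bound. We weaken both requirements. First, we allow $k$ unknown edges to be arbitrarily wrong, and we allow any monotone edge penalty of polynomial growth. Our algorithm, RAZE, has a sample complexity given by packing numbers of the near-optimal arms, with no $\log n$ factor. For $k=0$ this implies the earlier bound up to a constant. We prove a lower bound for every graph and every instance that matches up to a $\log\log$ term, once the model parameters are enlarged by constant factors. Second, we give an anytime variant that needs neither parameter. Not knowing the smoothness costs a factor $\log n$, not knowing $k$ as well costs $\log^2 n$, and both factors are necessary.

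## 1 Introduction

Best-arm identification asks for the option with the highest mean reward, using as few noisy trials as possible. With $n$ unrelated arms the cost is of order $\sum_i\Delta_i^{-2}$, where $\Delta_i$ is the gap of arm $i$. This is prohibitive for large $n$. Thaker et al. [1] assume that the mean vector $\mu$ satisfies $\langle\mu,L_G\mu\rangle\le\epsilon^2$ for a known graph Laplacian $L_G$ and a known $\epsilon$. Their main theorem bounds the cost of their algorithm GRUB by a sum over the "competitive" arms, plus one term per cluster.

In practice the graph is estimated and contains mistakes. A single edge joining two dissimilar arms can dominate $\langle\mu,L_G\mu\rangle$ and remove the entire benefit of the graph. The value of $\epsilon$ is also rarely known. Misspecified graphs, unknown smoothness and non-quadratic regularizers are all listed as future work in [1]. This paper addresses the three together.

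**Our Contributions:**

**(a)** We give an algorithm, RAZE, for maximizing and satisficing when up to $k$ unknown edges are wrong (Section 3). It handles quadratic, $\ell_q$, total variation and cut penalties, among others.

**(b)** We bound its sample complexity by a packing quantity $H$ (Section 4). As a corollary, the bound of [1] survives $k$ wrong edges in an unweighted graph if their influence factor $\mathfrak I$ is replaced by $\mathfrak I-k$. On some instances with one wrong edge, every algorithm for the model of [1] needs nearly $n$ times more samples than RAZE.

**(c)** We show that $H$ is also a lower bound, on every graph and every instance, for a model enlarged by constant factors (Section 5). The lower bound in [1] covers only disjoint unions of cliques.

**(d)** We determine the worst-case price of not knowing the parameters. It is $\Theta(\log n)$ for $\epsilon$ and $\Theta(\log^2n)$ for the pair $(\epsilon,k)$ (Section 6).

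### 1.1 Related Work

Graph-smooth rewards were studied for regret by Valko et al. [2]. For pure exploration, Kocák and Garivier [3] attain the optimal constant as the error probability tends to zero. Their algorithm plays every arm and needs a correct graph and a known $\epsilon$. Design-based methods for kernel bandits [4] tolerate model errors that are small in sup norm, whereas a wrong edge can carry a jump of any size.

Our algorithm belongs to the zooming family for Lipschitz bandits [5]. Sums of packing numbers of near-optimal sets govern certified Lipschitz optimization [6, 7]. The closest result there is that of Zhao [8], who matches upper and lower bounds on the cube up to a $\log\log$ term, with dimension-dependent constants. Graph metrics need not have bounded dimension, and our constants do not depend on the metric. Our use of median elimination [9] inside elimination phases follows [10].

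Perturbing an instance by bumps in each gap layer is a known lower-bound method [11]. On a general graph, the difficulty is to show that enough bumps of low energy exist. Our construction adapts the threshold sweeps and the charging to the smaller side that Alev et al. [12] used for resistance clustering.

StroquOOL [13] adapts to unknown smoothness on a given hierarchical partition, reserving a squared logarithm of its budget to do so. We use farthest-first traversal [14] with a schedule like that of sequential halving [10]. Guarantees without stopping are studied in [15], and a logarithmic price for unknown gaps is shown in [16].

## 2 Problem Setup and Notation

There are $n\ge2$ arms. Arm $i$ gives independent $\sigma$-sub-Gaussian rewards with mean $\mu_i$. Let $a^*$ be a best arm, $\mu^*=\mu_{a^*}$ and $\Delta_i=\mu^*-\mu_i$. An arm is *$\zeta$-best* if $\Delta_i\le\zeta$. Maximizing is the case $\zeta=0$ and satisficing is the case $\zeta>0$.

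Fix $\zeta\in[0,\sigma]$ and $\delta\in(0,0.1]$, and put
$$\gamma=\max\{\zeta,\min_{i\ne a^*}\Delta_i\}.$$
All sample bounds assume $\gamma>0$. Upper bounds also use the normalization $\max_i\Delta_i\le\sigma$, which holds with $\sigma=1$ for rewards in $[0,1]$. Correctness needs neither assumption. The letters $c,C$ denote positive absolute constants.

Let $G=([n],E)$ have positive edge weights $w_e\le w_{\max}$. For $e=\{i,j\}$ and $f\in\mathbb R^n$, write $\nabla_ef=|f_i-f_j|$. Each edge has a known nondecreasing penalty $\phi_e:[0,\infty)\to[0,\infty)$ with $\phi_e(0)=0$. We assume that, for some $q\ge1$,
$$\phi_e(tx)\le t^q\phi_e(x)\qquad(t\ge1,\ x\ge 0).\tag{1}$$
The *quadratic case* is $\phi_e(x)=w_ex^2$. Other examples are $w_ex^q$, $w_e\min\{x^2,1\}$ and $w_e\mathbb 1\{x>0\}$.

**Definition 2.1 (Smoothness with $k$ wrong edges).** For $F\subseteq E$, let $\mathcal E_F(f)=\sum_{e\notin F}\phi_e(\nabla_ef)$. For $\epsilon>0$ and an integer $k\ge0$, let
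$$\mathcal M(\epsilon,k)=\{f\in\mathbb R^n:\ \mathcal E_F(f)\le\epsilon^2\text{ for some }F\text{ with }|F|\le k\}.$$

The model of [1] is the quadratic case with $k=0$. An algorithm is *correct on* a class if, for every mean vector in the class, the probability that it stops with an arm that is not $\zeta$-best is at most $\delta$. We study two problems.

**P1 (Wrong edges).** *Given $\epsilon$ and $k$, but not the set $F$, how many samples are needed to stop with a $\zeta$-best arm?*

**P2 (Unknown parameters).** *Given only $G$, $\sigma$ and $\delta$, how soon can the recommended arm become and remain $\zeta$-best?*

## 3 The RAZE Algorithm

### 3.1 Leveraging an Unreliable Graph

RAZE (Resistance-based Audited Zooming and Elimination) uses the model only through the distance
$$d(i,j)=\sup\{|f_i-f_j|:f\in\mathcal M(\epsilon,k)\}\in[0,\infty].$$
By definition, $|\mu_i-\mu_j|\le d(i,j)$ whenever $\mu\in\mathcal M(\epsilon,k)$. Let $R_D$ denote effective resistance in a graph $D$, taken to be infinite between components.

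**Lemma 3.1.** *In the quadratic case $d=\epsilon\sqrt{R_k}$, where $R_k(i,j)=\max_{|F|\le k}R_{G-F}(i,j)$. Moreover, for $i\neq j$,*
$$1/R_k(i,j)\ge1/R_G(i,j)-kw_{\max}.$$

*Proof.* The Dirichlet principle states that $1/R_{G-F}(i,j)=\min\{\mathcal E_F(f):f_i=1,f_j=0\}$. This gives the first claim by scaling. A minimizer can be clipped to $[0,1]$, and then restoring the edges of $F$ adds at most $kw_{\max}$ to its energy. ∎

The algorithm runs in phases $s=0,1,\dots$ with parameters
$$\beta=0.95,\quad\eta=0.01,\quad r_s=\sigma\beta^s,\quad\delta_s=\frac{\delta}{15(s+1)^2},\quad m_s=\Big\lceil\frac{2\sigma^2\log(1/\delta_s)}{\eta^2r_s^2}\Big\rceil .$$
It keeps an active set $A$ and a set of centers $P_s\subseteq A$. Each active arm belongs to the *cell* of exactly one center. A phase has three blocks.

**Reference arm.** Run median elimination [9] on $P_s$. It uses at most $C|P_s|m_s$ samples. With probability at least $1-\delta_s$, it returns a center $a_s$ whose mean is within $\eta r_s$ of the largest mean in $P_s$. (The proof in [9] uses only Hoeffding tails, so it covers sub-Gaussian arms.) Let $v_s$ be the average of $m_s$ fresh plays of $a_s$.

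**Audit.** To audit a center $p$, play it $m_s$ more times. It *passes* if the average of all its audit plays in this phase is at least $v_s-(1+2\eta)r_s$.

**Refinement.** Start with $P'=\emptyset$, with the convention $d(x,\emptyset)=\infty$. While $A\ne P'$:

1. Choose $x\in A\setminus P'$ maximizing $d(x,P')$. If the *halting rule* holds, leave the loop.
2. Audit the center $p\in P_s$ of the cell containing $x$.
3. If $p$ passes, add $x$ to $P'$. Otherwise delete from $A$ all arms of that cell that are not in $P'$.

Then set $P_{s+1}=P'$. Assign each new center to itself and every other active arm to a nearest new center.

Every new center requires one more successful audit of its old center. A poor cell is therefore unlikely to produce many new centers, however many arms it contains. This is how we avoid a union bound over the arms.

> **Algorithm 1 (RAZE).**
> Set $A=[n]$. Build $P_0$ by refinement, with all audits waived (passed without sampling) and halting rule $d(x,P')\le r_0$. For $s=0,1,\dots$:
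>
> 1. If $|A|\le1$, return its element, or any arm if $A$ is empty.
> 2. If $|P_s|=1$, let $a_s$ be its element and waive the audits of this phase. Otherwise compute $a_s$ and $v_s$.
> 3. If $r_s\le\zeta/2$, return $a_s$.
> 4. Build $P_{s+1}$ by refinement with halting rule $d(x,P')\le r_{s+1}$.

## 4 Theoretical Analysis of RAZE

### 4.1 Packing Complexity

Call a set *$r$-separated* if its distinct members satisfy $d(i,j)>r$. Put $\alpha=3/8$ in the quadratic case and $\alpha=1/4$ otherwise.

**Definition 4.1 (Packing complexity).** Let $\mathcal P(u)$ be the largest size of an $\alpha u$-separated subset of $\{i:\Delta_i\le u\}$. Define
$$H=H(\epsilon,k)=2\int_\zeta^\infty\frac{\mathcal P(u)-1}{u^3}\,du .$$

The integrand vanishes for $\zeta\le u<\gamma$, and $H$ is nondecreasing in $\epsilon$ and $k$. For the edgeless graph, $H=\sum_{i\ne a^*}(\Delta_i\vee\zeta)^{-2}$.

### 4.2 Sample Complexity

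Write $\ell(u)=\log\big(\log(e+\sigma/u)/\delta\big)$.

**Theorem 4.2 (RAZE sample complexity).** *RAZE is correct on $\mathcal M(\epsilon,k)$. For $\mu\in\mathcal M(\epsilon,k)$, with probability at least $1-\delta$ it returns a $\zeta$-best arm after at most*
$$T_{\rm sufficient}=C\sigma^2\int_\zeta^\infty\frac{\mathcal P(u)-1}{u^3}\,\ell(u)\,du\ \le\ C\sigma^2H\,\ell(\gamma)$$
*samples.*

To compare with [1], recall their influence factor. For a spanning subgraph $D$ of $G$, $\mathfrak I(i,D)$ is the minimum of $1/R_D(i,j)$ over the other arms $j$ in the component of $i$. It is zero if $i$ is isolated. Put $\bar\Delta_i=\Delta_i\vee\zeta$ and
$$\mathcal N_D=\{i:\bar\Delta_i^2\,(\mathfrak I(i,D)-kw_{\max})\ge8\epsilon^2\},\qquad\mathcal H_D=[n]\setminus\mathcal N_D .$$

**Corollary 4.3 (Influence factor form).** *In the quadratic case,*
$$T_{\rm sufficient}\le C\sigma^2\min_{D\subseteq G}\ \sum_{U}\Bigg[\sum_{i\in U\cap\mathcal H_D,\ i\ne a^*}\frac{\ell(\bar\Delta_i)}{\bar\Delta_i^2}+\max_{i\in U\cap\mathcal N_D}\frac{\ell(\bar\Delta_i)}{\bar\Delta_i^2}\Bigg],$$
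*where $U$ ranges over the components of $D$ and an empty maximum is zero. The same guarantee holds if RAZE is run with*
$$\bar d=\epsilon\,(1/R_G-kw_{\max})_+^{-1/2}$$
*in place of $d$. This function is computable in polynomial time for every $k$.*

**Remark 4.4.** For $k=0$, Corollary 4.3 has the form of Theorems 4.4 and 6.2 of [1]. An arm that is non-competitive there, with regularization parameter $\rho$, satisfies $\bar\Delta_i^2\mathfrak I(i,D)>8\rho\epsilon^2$. It therefore lies in $\mathcal N_D$ when $\rho\ge1$. For $\rho<1$, the Cauchy–Schwarz step in their Lemma 3.2 yields the bias term $\sqrt\rho\,\epsilon$ rather than $\rho\epsilon$, and with that term the inclusion again holds. Enlarging $\mathcal N_D$ can only decrease the bound. Their logarithm, which grows with $n$ and $1/\Delta_i$, is replaced by $\ell(\bar\Delta_i)$.

The gain from allowing even one wrong edge can be polynomial.

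**Proposition 4.5 (One wrong edge).** *Let $n\ge5$, $0<\Delta\le1/4$ and $\zeta=0$. Consider the quadratic case with unit weights and unit-variance Gaussian rewards. Let $G$ consist of an isolated arm of mean $1$, a cycle of $n-2$ arms of mean $1-\Delta$, and an arm of mean $0$ joined to the cycle by one edge.*

1. *RAZE with $k=1$ and $\epsilon=\Delta/(3\sqrt n)$ has $T_{\rm sufficient}\le C\Delta^{-2}\ell(\Delta)$.*
2. *Every algorithm that is correct on some class $\mathcal M(\epsilon',0)$ containing $\mu$ uses at least $c\,\Delta^{-2}\min\{n,\Delta^{-2}\}\log(1/\delta)$ samples in expectation.*

Theorem 4.2 and Corollary 4.3 are proved in Appendix B, and Proposition 4.5 in Appendix D.

## 5 Lower Bounds

The distance $d$ records only pairwise information, so it might seem that RAZE discards much of the model. The next lemma shows that little is lost. If arms can be separated two at a time, then a constant fraction of them can be raised by bumps with disjoint supports.

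**Lemma 5.1 (Disjoint bumps).** *There is a constant $K_q\ge1$, depending only on $q$, with the following property. For $r>0$, every nonempty $r$-separated set $P$ has a subset $Q$ with $|Q|-1\ge(|P|-1)/12$, and functions $h_p:[n]\to[0,1]$ for $p\in Q$, such that:*

- *$h_p(p)=1$;*
- *the supports of the $h_p$ are pairwise disjoint;*
- *$rh_p\in\mathcal M(K_q\epsilon,3k)$.*

The lemma assumes no convexity, and $K_q$ does not depend on the graph, on $k$ or on $|P|$.

**Theorem 5.2.** *There is a constant $C_q$, depending only on $q$, such that the following holds for every graph and every $\mu\in\mathcal M(\epsilon,k)$. Let the rewards be Gaussian with variance $\sigma^2$. If an algorithm is correct on $\mathcal M(C_q\epsilon,4k)$ and its stopping time $\tau$ satisfies $\mathbb P_\mu(\tau\le T)\ge1/2$, then*
$$T\ge T_{\rm necessary}=c\,\sigma^2H(\epsilon,k)\log(1/\delta).$$
*In particular, $\mathbb E_\mu\tau\ge T_{\rm necessary}/2$.*

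Thus $T_{\rm sufficient}\le C\,T_{\rm necessary}$ whenever $\delta\le1/\log(e+\sigma/\gamma)$. Equivalently, for such $\delta$ and for $\mu\in\mathcal M(\epsilon,k)$, the optimal cost within the class $\mathcal M(C_q\epsilon,4k)$ lies between $H(\epsilon,k)$ and $H(C_q\epsilon,4k)$, up to constants and in units of $\sigma^2\log(1/\delta)$. The proofs are in Appendices C and D.

## 6 Identification with Unknown Parameters

This section concerns the quadratic case. An algorithm that is correct for every $\epsilon$ is correct on all of $\mathbb R^n$. By Theorem 5.2 for the edgeless graph, it must pay the graph-free cost before stopping. It can nevertheless *recommend* a good arm much earlier.

By Lemma 3.1, refinement depends on $\epsilon$ only through its halting rule. We replace that rule by a cap on the number of centers.

> **Algorithm 2 (A-RAZE).**
> For $b=1,2,\dots$, set $B=2^b$ and start a fresh run of Algorithm 1 with confidence $\delta/(2b^2)$, modified as follows.
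>
> 1. Use $\sqrt{R_k}$ in place of $d$. When building $P_s$, use the halting rule $|P'|=\lceil B\beta^{2s}\rceil$.
> 2. Execute all phases with $B\beta^{2s}\ge1$, ending the run early only if $A$ is empty. Always compute $a_s$ and $v_s$, and waive audits only when building $P_0$.
> 3. After each phase, record the arm $a_s$ with score $v_s-\eta r_s$.
>
> At every time, recommend the arm with the highest score recorded in any run.

If $k$ is also unknown, interleave copies of A-RAZE for $k'=0,1,2,4,\dots$, up to the first power of two above $n^2$. Split $\delta$ equally among the copies and pool their scores.

**Theorem 6.1 (A-RAZE sample complexity).** *Let $\mu\in\mathcal M(\epsilon,k)$, where neither $\epsilon$ nor $\zeta$ is given to the algorithm. Put*
$$h(\epsilon,k)=\sigma^2\big(H(\epsilon,k)+\gamma^{-2}\big),\qquad\Lambda(h)=\log\big(\log(enh)/\delta\big).$$
*With probability at least $1-\delta$, the recommendation is $\zeta$-best at all times $t\ge T$, where:*

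1. *$T=C\,h\,\Lambda(h)\log n$ with $h=h(\epsilon,k)$, if $k$ is known;*
2. *$T=C\,h\,\Lambda(h)\log^2n$ with $h=h(\epsilon,2k)$, if $k$ is unknown.*

Every $\mu$ belongs to some $\mathcal M(\epsilon,k)$, so part 2 needs no prior smoothness assumption. It may be applied with whichever valid pair gives the smallest bound.

**Theorem 6.2 (Price of adaptation).** *For every integer $J\ge1$ there is a weighted graph with $\log n=\Theta(J)$, and a finite family of Gaussian instances on it, with the following properties at $\zeta=0$.*

- *Each instance lies in some $\mathcal M(\epsilon,k)$ with $h(\epsilon,2k)\le h_0:=4^{J+1}/3$.*
- *If one algorithm recommends the best arm at time $T$ with probability at least $1-\delta$ on every instance of the family, then $T\ge c\,h_0\log(1/\delta)\log^2n$.*
- *If it does so on just the instances with $k=0$, then $T\ge c\,h_0\log(1/\delta)\log n$.*

For $\delta\le1/\log n$ we have $\Lambda(h_0)\le C\log(1/\delta)$, so both parts of Theorem 6.1 are tight on these graphs. The proofs are in Appendix E.

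## 7 Discussion

The benefit of a similarity graph survives wrong edges and is measured by packing numbers in a fault-tolerant distance. When the parameters are unknown, the learner loses the ability to stop early, but its recommendations lose only logarithmic factors.

**Future Work and Limitations.** Theorems 4.2 and 5.2 concern classes that differ by constant factors, and our $C_q$ is large. We do not prove optimality at identical parameters, and we do not recover the exact asymptotic constant of [3]. Computing $R_k$ by enumeration takes time $n^{O(k+1)}$. The surrogate $\bar d$ attains Corollary 4.3, but not necessarily Theorem 4.2. For general penalties we do not address the computation of $d$.

## Appendix

Appendix A analyzes a single phase and serves both algorithms. Appendix B proves the upper bounds for RAZE. Appendices C and D prove the lower bounds, and Appendix E treats unknown parameters.

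## A. Analysis of One Phase

Define
$$I_s=[0.975\,r_s/\alpha,\ r_s/\alpha],\qquad M_s=\min_{u\in I_s}\mathcal P(u),\qquad\omega_s=\beta^{-2s}\log(1/\delta_s).$$
The intervals $I_s$ are disjoint because $\beta<0.975$. Call an arm *$s$-good* if its gap is at most $0.975\,r_s/\alpha$. Under our normalization every arm is $0$-good. By the definition of $\mathcal P$,
$$\text{an }r_s\text{-separated set of }s\text{-good arms has at most }M_s\text{ members.}\tag{2}$$

In phase $s$, each old center fails at most one audit, and each passed audit creates a new center. Hence
$$\text{phase }s\text{ uses at most }C\omega_s(|P_s|+|P_{s+1}|)\text{ samples.}\tag{3}$$

Call phase $s$ *sound* if, at its start, $a^*\in A$ and every active arm is within distance $r_s$ of its center.

**Lemma A.1.** *Let $\mu\in\mathcal M(\epsilon,k)$ and use any halting rule. Conditionally on the past, the following hold with probability at least $1-9\delta_s$.*

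1. *If $v_s$ is computed, then $|v_s-\mu_{a_s}|\le\eta r_s$.*
2. *If the phase is sound, then $\Delta_{a_s}\le(1+\eta)r_s$, the arm $a^*$ is not deleted, and at most $(|P_s|-1)/2$ members of $P_{s+1}$ fail to be $(s+1)$-good.*

*Proof.* Write $r=r_s$. An arm is $(s+1)$-good if its gap is at most $2.47r$ in the quadratic case, or $3.705r$ otherwise. In a sound phase with one center and waived audits, the center has gap at most $r$ and all active arms have gap at most $2r$. The claims then hold, so assume the audits are not waived.

The average of $jm_s$ plays deviates from its mean by $\eta r$ or more, in a given direction, with probability at most $\delta_s^j$. So, outside an event of probability $3\delta_s$, claim 1 holds and median elimination succeeds. Condition on such $a_s$ and $v_s$, and suppose the phase is sound.

Let $\mu^+=\max_{p\in P_s}\mu_p$, and let $p^*$ be the center of $a^*$. Then
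$$\mu^+\ge\mu_{p^*}\ge\mu^*-r,\qquad\mu^+-2\eta r\le v_s\le\mu^++\eta r .$$
In particular $\Delta_{a_s}\le(1+\eta)r$.

*Audits.* Let $y=v_s-(1+2\eta)r$ be the audit threshold. Draw the audit plays of each center in advance, as an infinite independent stream. Since $\mu_{p^*}\ge y+\eta r$, the center $p^*$ ever fails with probability at most $\sum_{j\ge1}\delta_s^j\le2\delta_s$. Only such a failure can delete $a^*$.

Call a center $p$ *poor* if $\mu_p<y-\eta r$. There are at most $|P_s|-1$ poor centers, and each passes at most $\sum_{j\ge1}\delta_s^j\le2\delta_s$ audits in expectation. By Markov's inequality, with probability at least $1-4\delta_s$ their cells produce at most $(|P_s|-1)/2$ new centers. The failure probabilities total $9\delta_s$.

*Other cells.* Let $x$ lie in the cell of a center $p$ that is not poor. Then $\mu^+-\mu_p\le(1+5\eta)r$, so
$$\Delta_x\le(\mu^*-\mu^+)+1.05r+(\mu_p-\mu_x).$$
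Each bracket is at most $r$. Thus $\Delta_x\le3.05r$, which suffices for general penalties.

In the quadratic case, choose $|F|\le k$ with $\mathcal E_F(\mu)\le\epsilon^2$. Put $f=(\mu-\mu^+)_+$ and $g=\min\{\mu,\mu^+\}$. Since $\nabla_ef+\nabla_eg=\nabla_e\mu$, we have $\mathcal E_F(f)+\mathcal E_F(g)\le\epsilon^2$. Both $R_{G-F}(a^*,p^*)$ and $R_{G-F}(p,x)$ are at most $r^2/\epsilon^2$. The Dirichlet principle therefore gives
$$\mu^*-\mu^+=f_{a^*}-f_{p^*}\le\frac r\epsilon\sqrt{\mathcal E_F(f)},\qquad\mu_p-\mu_x\le g_p-g_x\le\frac r\epsilon\sqrt{\mathcal E_F(g)}.$$
Hence $\Delta_x\le(1.05+\sqrt2)r<2.47r$. ∎

## B. RAZE Sample Complexity

**Proof of Theorem 4.2.** Since $\sum_s9\delta_s<\delta$, we may assume that Lemma A.1 holds in every executed phase. The halting rule leaves every active arm within $r_s$ of its center. By induction all phases are sound, so any returned arm is $\zeta$-best. This proves correctness.

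Each $P_s$ is $r_s$-separated. Put $z_s=|P_s|-1$. By (2) and Lemma A.1,
$$z_0\le M_0-1,\qquad z_{s+1}\le M_{s+1}-1+z_s/2.\tag{4}$$

If $\zeta>0$, the algorithm stops by step 3 at the latest. If $\zeta=0$, then $M_s=1$ for large $s$, so (4) forces the integers $z_s$ to vanish eventually. From then on all active arms have gap at most $2r_s$, and $A=\{a^*\}$ once $2r_s<\gamma$.

Let $P_S$ be the last set of centers built. A phase with $z_s=0$ uses no samples. By (3), any other phase uses at most $C\omega_s(z_s+z_{s+1})$, where we set $z_{S+1}=0$. Also
$$1\le\frac{\omega_{s+1}}{\omega_s}\le\beta^{-2}\,\frac{\log60}{\log15}<1.7 .$$
So the total cost is at most $CZ$, where $Z=\sum_{s\le S}\omega_sz_s$. Multiplying (4) by the weights and summing gives
$$Z\le\sum_{s\le S}\omega_s(M_s-1)+0.85\,Z .$$

For $u\in I_s$ we have $\log(1/\delta_s)\le C\ell(u)$. Hence
$$\omega_s(M_s-1)\le C\sigma^2\int_{I_s}(\mathcal P(u)-1)\,\ell(u)\,u^{-3}\,du.$$
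Finally, $r_s>\beta\zeta/2$ for $s\le S$, so the disjoint intervals $I_s$ lie in $(\zeta,\infty)$. Summing over $s$ proves the bound. The comparison with $H\ell(\gamma)$ holds because $\ell$ is decreasing. ∎

**Proof of Corollary 4.3.** The proofs above never use the triangle inequality. They remain valid for any symmetric function that dominates $d$ and vanishes on the diagonal, with $\mathcal P$ defined by that function. By Lemma 3.1, $\bar d$ is such a function.

Fix $D$ and $u>\zeta$. Suppose $i\in\mathcal N_D$ has $\Delta_i\le u$, and $j$ lies in the same component of $D$. Since $R_G\le R_D$,
$$d(i,j)\le\bar d(i,j)\le\epsilon\,(\mathfrak I(i,D)-kw_{\max})^{-1/2}\le u/\sqrt8<\alpha u .$$
So a set counted by $\mathcal P(u)$ contains at most one arm of each $U\cap\mathcal N_D$. It follows that
$$\mathcal P(u)-1\le\#\{i\in\mathcal H_D\setminus\{a^*\}:\bar\Delta_i\le u\}+\#\{U:\min_{i\in U\cap\mathcal N_D}\bar\Delta_i\le u\}.$$
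Now integrate, using $\int_x^\infty\ell(u)u^{-3}du\le\ell(x)/(2x^2)$. ∎

## C. Disjoint Bumps

Put $\nu=1/(4q)$ and $\theta=1-2^{-\nu}$.

**Lemma C.1.** *Consider $m$ real numbers, counted with multiplicity, whose range is at least $1$. There are an integer $a\ge1$ and an open interval of length $\theta^2a^{-2\nu}/4$ such that exactly $a$ of the numbers lie on one side of the interval, at least $a$ lie on the other side, and at most $\theta a^{1-\nu}$ lie inside.*

*Proof.* Let $t^*$ be a median. After a reflection, we may assume that the minimum $t_0$ satisfies $t_0\le t^*-1/2$. Recursively, let $a_i$ count the numbers that are at most $t_i$, and set
$$t_{i+1}=t_i+\theta^2a_i^{-2\nu}/4.$$
Let $j$ be the first index with $a_{j+1}-a_j\le\theta a_j^{1-\nu}$. It exists because the $a_i$ are bounded integers.

Before index $j$, each step increases $a_i$ by more than $\theta a_i^{1-\nu}$. So the number of $i\le j$ with $a_i\in[2^l,2^{l+1})$ is at most $1+2^{l\nu}/\theta\le2\cdot2^{l\nu}/\theta$. Therefore
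$$t_{j+1}-t_0\le\frac{\theta^2}4\sum_{l\ge0}\frac2\theta\,2^{-l\nu}=\frac12 .$$
Thus $t_{j+1}\le t^*$, and at least $m/2$ of the numbers are at least $t_{j+1}$. Take the interval $(t_j,t_{j+1})$ and $a=a_j$. ∎

**Proof of Lemma 5.1.** Let $m=|P|$. If $m=1$, take $h_p\equiv1$. Otherwise we build a binary tree of subsets of $P$, with root $P$.

*Step 1: splitting.* Consider a node $v$ with at least two arms. Since $P$ is $r$-separated, there is a function $f$ whose range on these arms is at least $r$, and a set $F_v$ with $|F_v|\le k$ and $\mathcal E_{F_v}(f)\le\epsilon^2$. Apply Lemma C.1 to the values of $f/r$ on these arms, and let $a_v$ be the resulting integer. Discard the arms inside the interval. The arms on its two sides form the children of $v$.

Define $g_v:[n]\to[-1,1]$ to be $-1$ where $f/r$ is below the interval, $+1$ where it is above, and linear in $f$ in between. Then $\nabla_e(rg_v)\le(8a_v^{2\nu}/\theta^2)\nabla_ef$. By (1),
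$$\mathcal E_{F_v}(rg_v)\le(8/\theta^2)^q\,a_v^{1/2}\,\epsilon^2.\tag{5}$$
Continue until all leaves are single arms. If there are $m'$ leaves, there are $m'-1$ internal nodes.

*Step 2: charging to the smaller side.* The function $\Phi(x)=x-x^{1-\nu}$ is increasing on $[1,\infty)$, and $\Phi(1)=0$. For $1\le a\le b$, concavity gives
$$\Phi(a+b)-\Phi(a)-\Phi(b)=a^{1-\nu}+b^{1-\nu}-(a+b)^{1-\nu}\ge(2-2^{1-\nu})a^{1-\nu}=2\theta a^{1-\nu}.$$
Summing over the tree yields $2\theta\sum_va_v^{1-\nu}\le\Phi(m)\le m-1$. So at most $(m-1)/2$ arms are discarded. Consequently
$$m'-1\ge\frac{m-1}2,\qquad\sum_va_v^{1/2}\le\sum_va_v^{1-\nu}\le\frac{m'-1}\theta.\tag{6}$$

*Step 3: the bumps.* For a leaf $p$ and each proper ancestor $v$, we have $g_v(p)=\pm1$. Define
$$h_p(i)=\min_{v\text{ above }p}\big(g_v(p)\,g_v(i)\big)_+ .$$
Then $h_p(p)=1$. Two leaves have opposite signs at their lowest common ancestor, so their bumps have disjoint supports. In particular, each edge $e$ has $\nabla_eh_p\ne0$ for at most two leaves $p$. Also $\nabla_eh_p\le\max_v\nabla_eg_v$.

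Let $F_p$ be the set of edges $e\in\bigcup_vF_v$ with $\nabla_eh_p\ne0$. Then
$$\sum_p|F_p|\le2k(m'-1).$$
An edge that contributes to $\mathcal E_{F_p}(rh_p)$ lies in no $F_v$. Its contribution is at most $\sum_v\phi_e(\nabla_e(rg_v))$. By (5) and (6),
$$\sum_p\mathcal E_{F_p}(rh_p)\le2\sum_v\mathcal E_{F_v}(rg_v)\le\frac{m'-1}6K_q^2\epsilon^2,\qquad\text{where }K_q^2=\frac{12}\theta\Big(\frac8{\theta^2}\Big)^q .$$

*Step 4: selection.* At most $\frac23(m'-1)$ leaves have $|F_p|>3k$. At most $\frac16(m'-1)$ leaves have $\mathcal E_{F_p}(rh_p)>K_q^2\epsilon^2$. Let $Q$ consist of the remaining leaves. Then $|Q|-1\ge(m'-1)/6\ge(m-1)/12$. ∎

## D. Lower Bounds

We use the change-of-measure inequality [17, Lemma 1]. Consider Gaussian instances $\mu$ and $\lambda$, a bounded stopping time, and an event $\mathcal B$ determined by that time. If $N_i$ counts the plays of arm $i$ until then,
$$\sum_i\mathbb E_\mu[N_i]\frac{(\mu_i-\lambda_i)^2}{2\sigma^2}\ge\mathrm{kl}\big(\mathbb P_\mu(\mathcal B),\mathbb P_\lambda(\mathcal B)\big),\tag{7}$$
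where kl is the binary relative entropy. If $\mathbb P_\mu(\mathcal B)\ge1/4$ and $\mathbb P_\lambda(\mathcal B)\le\delta\le0.1$, the right side is at least $\mathrm{kl}(1/4,\delta)\ge c\log(1/\delta)$.

**Proof of Theorem 5.2.** We may assume $H>0$.

*Step 1: layers.* We have
$$H=2\int_1^2\ \sum_{i\in\mathbb Z:\,2^it\ge\zeta}\frac{\mathcal P(2^it)-1}{(2^it)^2}\ \frac{dt}t .$$
Fix a $t$ for which the sum is at least $H/2$. Let $u_0$ be the smallest point $2^it\ge\zeta$ with $\mathcal P(u_0)\ge2$. It exists because $\gamma>0$. Put $u_j=2^ju_0$.

Layer $0$ is $\{i:\Delta_i\le u_0\}$, and layer $j\ge1$ is $\{i:u_{j-1}<\Delta_i\le u_j\}$. Let $L_j$ be the largest size of an $\alpha u_j$-separated subset of layer $j$. Then $L_0=\mathcal P(u_0)$ and $\mathcal P(u_j)\le L_j+\mathcal P(u_{j-1})$. Therefore
$$\sum_jL_ju_j^{-2}\ge\frac34\sum_j\mathcal P(u_j)u_j^{-2}\ge\frac38H.\tag{8}$$

*Step 2: alternatives.* In each nonempty layer, apply Lemma 5.1 to a largest separated set, with $r=\alpha u_j$. This gives bumps $h_{j,p}$ for $p\in Q_j$.

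For $j\ge1$, choose a $(4/u_j)$-Lipschitz function $\psi_j:[0,\infty)\to[0,1]$ that equals $1$ on $[u_j/2,u_j]$ and vanishes outside $(u_j/4,2u_j)$. Choose $\psi_0$ likewise, equal to $1$ on $[0,u_0]$ and $0$ on $[2u_0,\infty)$. Set
$$g_{j,p}(i)=\min\{h_{j,p}(i),\psi_j(\Delta_i)\},\qquad S_{j,p}=\operatorname{supp}g_{j,p},\qquad\lambda^{j,p}=\mu+3u_jg_{j,p}.$$
For fixed $j$ the sets $S_{j,p}$ are disjoint. At most three of the $\psi_j$ are positive at any point, so each arm lies in at most three sets $S_{j,p}$.

Since $\alpha\ge1/4$,
$$\nabla_e\lambda^{j,p}\le13\nabla_e\mu+12\nabla_e(\alpha u_jh_{j,p})\le25\max\{\nabla_e\mu,\ \nabla_e(\alpha u_jh_{j,p})\}.$$
Remove the at most $k$ exceptional edges of $\mu$ and the at most $3k$ exceptional edges of the bump. By (1), $\lambda^{j,p}\in\mathcal M(C_q\epsilon,4k)$ with $C_q^2=25^q(1+K_q^2)$.

Moreover $\lambda^{j,p}_p\ge\mu^*+2u_j>\mu^*+\zeta$. So under $\lambda^{j,p}$, no arm outside $S_{j,p}$ is $\zeta$-best.

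*Step 3: counting plays.* Let $\hat a$ be the output. In each layer, at most one $p$ satisfies
$$\mathbb P_\mu(\tau\le T,\ \hat a\in S_{j,p})>\tfrac12\,\mathbb P_\mu(\tau\le T).$$
Drop that bump, and let $n_j$ be the number retained in layer $j$. Then $n_j\ge(L_j-1)/12$. In particular $n_0\ge1$, since $L_0\ge2$. Hence
$$\sum_jL_ju_j^{-2}\le12\sum_jn_ju_j^{-2}+\tfrac43u_0^{-2}\le14\sum_jn_ju_j^{-2}.\tag{9}$$

For a retained bump, the event $\{\tau\le T,\ \hat a\notin S_{j,p}\}$ has probability at least $1/4$ under $\mu$ and at most $\delta$ under $\lambda^{j,p}$. Applying (7) at time $\tau\wedge\lfloor T\rfloor$ gives
$$\sum_{i\in S_{j,p}}\mathbb E_\mu N_i\ge c\,\sigma^2u_j^{-2}\log(1/\delta).$$
Summed over the retained bumps, the left sides total at most $3T$. Together with (8) and (9), this proves the bound on $T$. The bound on $\mathbb E_\mu\tau$ follows from Markov's inequality. ∎

**Proof of Proposition 4.5.** Deleting the pendant edge leaves zero energy, so $\mu\in\mathcal M(\epsilon,1)$. Any two cycle arms have $R_1\le n$, hence $d\le\Delta/3$. Thus $\mathcal P\le3$ and $H\le2/\Delta^2$, which gives part 1.

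For part 2, let $T=\lfloor2\mathbb E_\mu\tau\rfloor$, which we may assume finite. Count plays until time $\tau\wedge T$. Among the $n-3$ cycle arms not adjacent to the pendant arm, choose $i$ with $\mathbb E_\mu N_i\le T/(n-3)$. Obtain $\lambda$ by raising arm $i$ by $2\Delta$ and the pendant arm by $8\Delta^2$. Since $\Delta\le1/4$,
$$\mathcal E_\emptyset(\lambda)=8\Delta^2+(1-\Delta-8\Delta^2)^2\le(1-\Delta)^2=\mathcal E_\emptyset(\mu).$$
So $\lambda\in\mathcal M(\epsilon',0)$, and its best arm is $i$. The event $\{\tau\le T,\ \hat a=a^*\}$ has probability at least $0.4$ under $\mu$ and at most $\delta$ under $\lambda$. By (7),
$$T\Big(\frac{2\Delta^2}{n-3}+32\Delta^4\Big)\ge c\log(1/\delta).\qquad∎$$

## E. Unknown Parameters

**Proof of Theorem 6.1.** Suppose first that $k$ is known. We analyze the algorithm with $d=\epsilon\sqrt{R_k}$, which leads to the same choices as $\sqrt{R_k}$. With probability at least $1-\delta$, Lemma A.1 holds in all phases of all runs. On this event, every score is a lower bound on the mean of its arm.

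*A large run succeeds.* Let $S$ be the first index with $r_S\le\gamma/2$. For $s\le S$ we have $r_s>\beta\gamma/2$ and $I_s\subset(\gamma,\infty)$. Hence $(M_s-1)r_s^{-2}\le CH$ and $r_s^{-2}\le C\gamma^{-2}$. So every run with $B\ge Ch$ satisfies
$$B\beta^{2s}\ge3M_s\qquad(s\le S).$$

We claim that phases $0,\dots,S$ of such a run are sound. Let $s$ be the first that is not. By Lemma A.1, $a^*$ is still active, so some active arm $y$ has $d(y,P_s)>r_s$. The arm $y$ was available throughout the construction of $P_s$. Thus the cap was reached, and each chosen center was farther than $r_s$ from the earlier ones. By (2) and Lemma A.1,
$$B\beta^{2s}\le|P_s|\le M_s+\frac{|P_{s-1}|-1}2\le\Big(\frac13+\frac1{2\beta^2}\Big)B\beta^{2s}<B\beta^{2s},$$
where the term with $P_{s-1}$ is absent if $s=0$. This contradiction proves the claim.

Phase $S$ therefore records a score of at least $\mu^*-(1+3\eta)r_S>\mu^*-\gamma$. Every later recommendation has gap less than $\gamma$, so it is $\zeta$-best.

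*Cost.* In run $b$, all phases satisfy $s\le Cb$. By (3), the run costs at most
$$C\log(b/\delta)\sum_{s:\,\beta^{-2s}\le B}\min\{n\beta^{-2s},2B\}\le CB\log n\,\log(b/\delta).$$
Indeed, the terms with $n\beta^{-2s}\le B$ sum to $O(B)$, and there are $O(\log n)$ other terms. Summing over runs, up to the first with $B\ge Ch$, proves part 1.

For part 2 we may assume $k\le|E|$. There are $O(\log n)$ copies, and one of them has $k\le k'\le2k$. Apply part 1 to that copy, noting that $h(\epsilon,k')\le h(\epsilon,2k)$. The scores of the other copies are also valid lower bounds, because claim 1 of Lemma A.1 does not use smoothness. Interleaving multiplies the time by $O(\log n)$, and splitting $\delta$ changes $\Lambda$ by at most a constant factor. ∎

**Proof of Theorem 6.2.** *The graph.* Take a clique on $z=4\cdot3^J$ hub vertices, with all weights equal to a large number $W$. For $1\le j\le J$ and $0\le l<J$, put
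$$k_l=3^l-1,\qquad y_{j,l}=32^{\,j-lJ},\qquad x_j=2^{j-J}\sigma .$$
Add $4^j$ outer vertices of type $(j,l)$. Join each of them to every hub vertex, using weight $W$ on $k_l$ of these edges and weight $y_{j,l}/z$ on the others. Then $\log n=\Theta(J)$.

*The instances.* For an outer vertex $i$ of type $(j,l)$, let $\mu^i$ equal $x_j$ at $i$ and $0$ elsewhere. Removing the $k_l$ edges of weight $W$ at $i$ shows that $\mu^i\in\mathcal M(\epsilon,k_l)$, with $\epsilon=x_j\sqrt{y_{j,l}}$.

To bound $h(\epsilon,2k_l)$, delete any set of at most $2k_l\le z/2$ edges, and let $W\to\infty$.

- The hub stays connected. Each outer vertex with $l'>l$ keeps an edge of weight $W$, because $k_{l'}>2k_l$. All resistances among these vertices tend to zero.
- An outer vertex with $l'<l$, or with $l'=l$ and $j'>j$, has $y_{j',l'}\ge32y_{j,l}$ and keeps at least $z/2$ edges. Its resistance to any hub vertex is at most $1/(16y_{j,l})+o(1)$.

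Effective resistance is a metric. So any two vertices covered by these cases satisfy $d^2\le x_j^2/8+o(1)<(3x_j/8)^2$. There are finitely many types and deletion sets, so one finite $W$ works for all of them.

The only vertices not covered have type $(j',l)$ with $j'\le j$. Hence $\mathcal P(u)\le1+\sum_{j'\le j}4^{j'}\le4^{j+1}/3$ for $u\ge x_j$, while $\mathcal P(u)=1$ for $u<x_j=\gamma$. It follows that
$$h(\epsilon,2k_l)\le\frac{\sigma^24^{j+1}}{3x_j^2}=h_0 .$$

*The bound.* Suppose the algorithm succeeds on all instances of $N$ types. Here $N=J^2$ for the whole family, and $N=J$ for the instances with $l=0$, which have $k=0$.

Run the algorithm for $T$ steps on the zero instance. One of the $N$ types, say $(j,l)$, receives at most $T/N$ plays in expectation. At least two of its $4^j$ vertices satisfy $\mathbb E_0N_i\le2T/(N4^j)$. One of these, $i$, is recommended with probability at most $1/2$.

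The event that $i$ is not recommended has probability at least $1/2$ under the zero instance, and at most $\delta$ under $\mu^i$. By (7),
$$c\log(1/\delta)\le\frac{2T}{N4^j}\cdot\frac{x_j^2}{2\sigma^2}=\frac T{N4^J}.$$
Both lower bounds follow. ∎
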